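# Exponentially Small Bias at Optimal Accuracy for Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratings computed from pairwise comparisons should not systematically favor some items over others. Under the Bradley-Terry-Luce (BTL) model with $d$ items and $k$ comparisons per pair, Wang, Shah and Ravi showed that a "stretched" maximum-likelihood estimator has worst-case bias $O(\log(dk)/(dk))$. We show that the minimax bias is $e^{-\Theta(dk)}$. This rate is attained by a tuning-free estimator whose mean squared error is at most $1+o(1)$ times the Cramér-Rao bound. The analogous statement holds for random designs down to the connectivity threshold. For an arbitrary comparison graph with edge connectivity $\kappa\gtrsim\log d$, the minimax bias is $e^{-\Theta(\kappa)}$. Finally, on every graph whose effective resistances are at most $c/\log^2d$, our estimator has small bias and a mean squared error of the order of the Cramér-Rao bound.

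## 1 Introduction

Sports leagues, peer-grading systems and leaderboards for language models all convert head-to-head outcomes into ratings. Random error in these ratings averages out over repeated events, but systematic error does not. Wang, Shah and Ravi [1] therefore proposed worst-case bias as a measure of fairness. We ask how small this bias can be, and whether making it small costs accuracy.

### 1.1 BTL model and comparison graphs

The design is a connected loopless multigraph $G=([d],E)$ with $d\ge2$ and one edge per comparison. Independently on each edge $uv$, item $u$ wins with probability $p_{uv}=1/(1+e^{\theta_v-\theta_u})$. For a constant $B>0$, the unknown parameter lies in
$$\Theta_B=\Big\{\theta\in\mathbb R^d:\ \|\theta\|_\infty\le B,\ \sum_u\theta_u=0\Big\}.$$
We direct each edge from winner to loser, so that the data are an orientation of $G$. The *score* $S_u$ is the number of wins of item $u$. In the *league format* of [1], each pair is joined by $k$ edges.

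Let $L$ be the Laplacian of $G$. We use the following graph parameters:

- the edge connectivity $\kappa$ and the minimum degree $D$, which satisfy $\kappa\le D$;
- the second smallest eigenvalue $\gamma$ of the normalized Laplacian;
- the effective resistances $R_{ij}=(e_i-e_j)^TL^\dagger(e_i-e_j)$ and their maximum $R$.

### 1.2 Metrics

**Accuracy.** We measure accuracy by $\mathbb E\|\widehat\theta-\theta\|_2^2$. The Fisher information $L_\theta$ is the Laplacian with weight $h_e=p_{uv}p_{vu}$ on each edge $e=uv$. Our benchmark is the Cramér-Rao bound $\operatorname{tr}L_\theta^\dagger$.

**Bias.** As in [1], we set $\beta(\widehat\theta)=\sup_{\theta\in\Theta_B}\|\mathbb E\widehat\theta-\theta\|_\infty$.

| Estimator | Bias | Mean squared error |
|---|---|---|
| MLE over $\Theta_B$ [1, 2] | $\Omega(1/\sqrt{dk})$ | $O(1/k)$ |
| Stretched MLE [1] | $O(\log(dk)/(dk))$ | $O(1/k)$ |
| Trail estimator (this paper) | $O(e^{-cdk})$ | at most $(1+O((dk)^{-1/3}))\operatorname{tr}L_\theta^\dagger=O(1/k)$ |
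| Any estimator | at least $e^{-Cdk}$ (this paper) | $\Omega(1/k)$ in the worst case [2] |

*Table 1: Guarantees in the league format.*

### 1.3 Contribution I: The minimax bias

Our first result shows that the smallest cut of the design determines the best possible bias.

**Theorem 1.1 (Minimax bias; Informal).** *On every graph with $\kappa\gtrsim\log d$, the minimax bias is $e^{-\Theta(\kappa)}$.*

### 1.4 Contribution II: The trail estimator and its guarantees

To obtain accuracy as well, we turn the whole data set into virtual comparisons between two given items $i\ne j$.

1. Draw $X$ uniformly among the orientations with score vector $S$. Independently, draw $X'$ uniformly among the orientations whose scores agree with $S$ outside $\{i,j\}$.
2. Keep the edges on which $X$ and $X'$ differ, directed as in $X$. Every item outside $\{i,j\}$ has equally many incoming and outgoing kept edges. Match them by a uniformly random bijection, independently for each such item.
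3. The matchings split the kept edges into directed trails. Let $W$ count the trails from $i$ to $j$, and let $W'$ count those from $j$ to $i$.

With $H_n=\sum_{r=1}^n1/r$ and $H_0=0$, the *trail estimator* is
$$T_{ij}=\mathbb E[H_W-H_{W'}\mid S],\qquad \widehat\theta^{\rm tr}_i=\frac1d\sum_{j\ne i}T_{ij}.$$
It does not use $B$, and it satisfies $T_{ji}=-T_{ij}$.

**Theorem 1.2 (Trail estimator; Informal).** *In the league format and in random designs, the trail estimator attains the minimax bias up to the constant in the exponent, and it attains the Cramér-Rao bound up to a factor $1+o(1)$. On any graph with $R\lesssim1/\log^2d$, its bias is $e^{-\Omega(1/(R\log d))}$ and its mean squared error is $O(\operatorname{tr}L_\theta^\dagger)$.*

### 1.5 Related work

The closest work is [1]. To our knowledge, its bound is the best previous worst-case bias guarantee for growing $d$, and it leaves sparse designs open. Firth's correction [3] and higher-order orthogonalization [4] remove finitely many terms of a bias expansion. The link between bias and polynomial approximation is classical; see Jiao and Han [5]. Under sequential sampling of a single coin, harmonic numbers give unbiased estimators of log-probabilities and log-odds [6, 7]. We borrow both of these ideas.

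On accuracy, Gao, Shen and Zhang [8] obtained the sharp $\ell_2$ constant for the MLE in random designs. Effective resistances appear in [9, 10], under additional conditions on the sample size or the design. The most recent results for general graphs use the algebraic connectivity $\lambda_2=\lambda_2(L)$. Yang and Ma [11] prove an entrywise error of order $\log^{3/2}d/\sqrt{\lambda_2}$ when $\lambda_2\gtrsim\log d$, and ask about individual differences $\theta_i-\theta_j$. Han, Luo and Xu [12] bound the MLE's error on such a difference by $O(\sqrt{R_{ij}\log d}+\log^2d/\lambda_2)$ when $\lambda_2\gg\log^2d$.

For our estimator, Theorem 2.2(b) removes the second term of the bound in [12]. Its assumption is also weaker than theirs, since $R\le2/\lambda_2$. For example, it covers the three-dimensional torus with $C\log^2d$ comparisons per edge, where $\lambda_2\to0$.

Several proof ideas come from elsewhere. Removing nuisance parameters by conditioning is classical [13], and random pairing is used for this purpose in the Rasch model in [14]. Reversing trails in two copies of a configuration resembles the switching arguments of statistical physics [15]. Random paths with small overlap come from Benjamini, Pemantle and Peres [16]. Our elimination argument adapts the matrix-martingale analysis of Kyng and Sachdeva [17].

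## 2 Main results

The positive constants $c,c_0,C$ depend only on $B$, and also on $\gamma_0$ when $\gamma\ge\gamma_0>0$ is assumed. The values of $c$ and $C$ may change between occurrences.

### 2.1 Bias

**Theorem 2.1.**

(a) *Every estimator, randomized or not, satisfies $\beta(\widehat\theta)\ge e^{-C\kappa}$.*

(b) *If $\kappa\ge C\log d$, then some estimator satisfies $\beta(\widehat\theta)\le Ce^{-c\kappa}$.*

(c) *If $\gamma\ge\gamma_0$, then $\beta(\widehat\theta^{\rm tr})\le Ce^{-cD}$.*

(d) *If $R\log^2d\le c_0$, then $\beta(\widehat\theta^{\rm tr})\le Ce^{-c/(R\log d)}$.*

Since $\kappa\le D$, parts (a) and (c) match up to the constant in the exponent, with no condition relating $D$ to $d$.

The proof is in Appendix A. We show that, given the scores outside $\{i,j\}$, the score $S_i$ is a shifted sum of independent coins. If $V$ denotes its conditional variance, the conditional bias of $T_{ij}$ is $O(e^{-cV})$. The main work is to show that $V$ is rarely small. We do this by reversing random paths in part (c), and by eliminating items one at a time in part (d).

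#### 2.1.1 Intuition for Theorem 2.1

Suppose that $W\sim\mathrm{Binom}(N,p)$, and let $q=1-p$. The formula $H_W=\int_0^1\frac{1-u^W}{1-u}\,du$ gives $\mathbb EH_W=\sum_{r\le N}(1-q^r)/r$. Hence
$$\mathbb E[H_W-H_{N-W}]=\log\frac pq-\sum_{r>N}\frac{p^r-q^r}{r}.\tag{1}$$
Thus $N$ direct comparisons give a bias that is exponentially small in $N$.

Reversing a trail between $i$ and $j$ transfers one win between these two items and changes no other score. Each such trail therefore acts as a direct comparison. A league supplies order $dk$ trails, although $i$ and $j$ meet only $k$ times.

### 2.2 Accuracy

**Theorem 2.2.** *The following hold for every $\theta\in\Theta_B$.*

(a) *If $\gamma\ge\gamma_0$, then $\mathbb E\|\widehat\theta^{\rm tr}-\theta\|_2^2\le\operatorname{tr}L_\theta^\dagger+CdD^{-4/3}$.*

(b) *If $R\log^2d\le c_0$, then $\mathbb E\|\widehat\theta^{\rm tr}-\theta\|_2^2\le C\operatorname{tr}L_\theta^\dagger$. Moreover, with probability at least $1-Cd^{-2}$,*
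$$|T_{ij}-(\theta_i-\theta_j)|\le C\sqrt{R_{ij}\log d}\qquad\text{for all }i\ne j.$$

The proof is in Appendix B. We now specialize to the designs considered in [1].

**Corollary 2.3.** *In the league format, for all $d\ge2$, $k\ge1$ and $\theta\in\Theta_B$,*
$$e^{-Cdk}\le\inf_{\widehat\theta}\beta(\widehat\theta)\le\beta(\widehat\theta^{\rm tr})\le Ce^{-cdk},\qquad \mathbb E\|\widehat\theta^{\rm tr}-\theta\|_2^2\le\big(1+C(dk)^{-1/3}\big)\operatorname{tr}L_\theta^\dagger\le\frac Ck.$$
*Suppose instead that each pair independently receives its $k$ comparisons with probability $p\ge(1+\epsilon)\log d/d$. Then, with probability tending to one as $d\to\infty$, the realized design satisfies the same bounds with $pk$ in place of $k$. The constants then also depend on $\epsilon$.*

*Proof.* The league is the case $p=1$, where $\gamma\ge1$ and all degrees equal $(d-1)k$. With probability tending to one, the random design is connected with $\gamma\ge1/2$ [18], and all its degrees are of order $dpk$ by Chernoff's bound. In both cases the nonzero eigenvalues of $L_\theta$ are of order $dpk$, so $\operatorname{tr}L_\theta^\dagger\asymp1/(pk)$. Apply Theorems 2.1(a), 2.1(c) and 2.2(a). ∎

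## 3 Computation

The trail estimator can be approximated in randomized polynomial time with the same guarantees.

Form a bipartite graph with $E$ on one side and $S_u$ copies of each item $u$ on the other. Join each edge to all copies of its endpoints. Every orientation with score vector $S$ corresponds to exactly $\prod_uS_u!$ perfect matchings. Bipartite perfect matchings can be sampled within total variation $\delta$ of uniform, in time polynomial in the size of the graph and $\log(1/\delta)$ [19]. This samples $X$. To sample $X'$, orient the edges between $i$ and $j$ by fair coins, merge $i$ with $j$, and proceed in the same way.

Take $\delta=e^{-|E|}$ and average $|E|^8$ independent draws of $H_W-H_{W'}$. Each draw is bounded by $H_{|E|}$ in absolute value. Given $S$, the average therefore differs from $T_{ij}$ by $O(e^{-|E|/2})$ in expectation and by $O(|E|^{-3})$ in root mean square. Since $D$, $1/R_{ij}$ and $d-1$ are all at most $|E|$, these errors only affect the constants in our bounds.

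## 4 Conclusions and discussions

In leagues and in sparse random designs, the bias can be made exponentially small at no first-order cost in accuracy.

Three questions remain open. First, the constants in our upper and lower exponents differ. Second, the estimator of Theorem 2.1(b) has no accuracy guarantee, and we do not know the best bias compatible with optimal accuracy on graphs without a spectral gap. Third, the algorithm of Section 3 is polynomial but slow, and a practical version would be valuable.

## References

[1] J. Wang, N. B. Shah, R. Ravi. Stretching the effectiveness of MLE from accuracy to bias for pairwise comparisons. arXiv:1906.04066, 2019.

[2] N. B. Shah et al. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.

[3] D. Firth. Bias reduction of maximum likelihood estimates. *Biometrika*, 1993.

[4] S. Bonhomme, K. Jochmans, M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

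[5] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[6] M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.

[7] L. Mendo. Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.

[8] C. Gao, Y. Shen, A. Y. Zhang. Uncertainty quantification in the Bradley-Terry-Luce model. *Inf. Inference*, 2023.

[9] J. Hendrickx, A. Olshevsky, V. Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. *ICML*, 2020.

[10] Y. Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

[11] Y. Yang, C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

[12] R. Han, Y. Luo, Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237.

[13] E. B. Andersen. Asymptotic properties of conditional maximum-likelihood estimators. *JRSS B*, 1970.

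[14] Y. Yang, C. Ma. Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.

[15] D. van Engelenburg, M. Lis. An elementary proof of phase transition in the planar XY model. *Comm. Math. Phys.*, 2023.

[16] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 1998.

[17] R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.

[18] C. Hoffman, M. Kahle, E. Paquette. Spectral gaps of random graphs and applications. *IMRN*, 2021.

[19] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.

[20] D. Karger, C. Stein. A new approach to the minimum cut problem. *J. ACM*, 1996.

[21] J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

[22] D. Wagner. Multivariate stable polynomials: theory and applications. *Bull. AMS*, 2011.

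## A Proof of Theorem 2.1

We state four lemmas in A.1, prove the theorem in A.2–A.5, and prove the lemmas in A.6.

### A.1 Notation and preliminaries

**(i) Notation.** Fix $\theta\in\Theta_B$ and $i\ne j$. Set
$$t=\theta_i-\theta_j,\qquad x=e^t,\qquad T=T_{ij},\qquad U=(S_m)_{m\ne i,j},\qquad V=\operatorname{Var}(S_i\mid U).$$
All winning probabilities are at least $p_0=1/(1+e^{2B})$. Since $\theta_i=\frac1d\sum_j(\theta_i-\theta_j)$, it suffices to prove each upper bound on the bias for a single difference $t$.

We use Chernoff's bound in the following form: a sum of independent Bernoulli variables with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**(ii) Conditioning on the other scores.** The probability of an orientation is proportional to $\exp(\sum_u\theta_uS_u)$. Given $U$, let $a_s$ count the orientations with this value of $U$ and with $S_i=s$, and let $F(z)=\sum_sa_sz^s$. Then $\mathbb P(S_i=s\mid U)=a_sx^s/F(x)$.

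**Lemma A.1.** *We have $F(z)\propto z^{s_0}\prod_l(z+b_l)$ with all $b_l>0$. Let $Y_l$ and $Y_l'$ be independent Bernoulli variables with means $p_l=x/(x+b_l)$ and $p_l'=1/(1+b_l)$. Given $U$, the triple $(S_i,W,W')$ has the law of*
$$\Big(s_0+\sum_lY_l,\ \ \sum_lY_l(1-Y_l'),\ \ \sum_l(1-Y_l)Y_l'\Big).$$

**Lemma A.2.** *The following hold conditionally on $U$.*

(a) *$|\mathbb ET-t|\le Ce^{-cV}$.*

(b) *$\mathbb E(T-t)^2\le C$. If $V\ge1$, then $\mathbb E(T-t)^2\le V^{-1}+CV^{-3/2}$.*

(c) *$\|T-t\|_{L^q}\le C\sqrt{q/V}$ for $2\le q\le\sqrt V$.*

**(iii) Revealing more information.** If $U$ is measurable with respect to a $\sigma$-field $\mathcal G$, then $V\ge\mathbb E[\operatorname{Var}(S_i\mid\mathcal G)\mid U]$. On the event $V<v/2$, the conditional probability of $\operatorname{Var}(S_i\mid\mathcal G)<v$ is therefore at least $1/2$. Hence
$$\mathbb P(V<v/2)\le2\,\mathbb P\big(\operatorname{Var}(S_i\mid\mathcal G)<v\big).\tag{2}$$

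**(iv) Random paths.** A simple path $\eta$ from $i$ to $j$ is *forward* if the data direct all its edges toward $j$, and *backward* if they direct all its edges toward $i$. For deterministic weights $\alpha_\eta\ge0$, set
$$\Phi_+=\sum_\eta\alpha_\eta\frac{\mathbf 1\{\eta\text{ forward}\}}{\mathbb P(\eta\text{ forward})},\qquad \Phi_-=\sum_\eta\alpha_\eta\frac{\mathbf 1\{\eta\text{ backward}\}}{\mathbb P(\eta\text{ backward})},\qquad\bar\Phi=\mathbb E[\Phi_-\mid U].$$

**Lemma A.3.** *On any multigraph, connected or not, $\bar\Phi^2\le V\,\mathbb E[(\Phi_+-\Phi_-)^2\mid U]$.*

For a random simple path $\Gamma$ from $i$ to $j$, let $I$ be the number of edges that it shares with an independent copy $\Gamma'$. Fix a reference direction on each edge. Let $\chi_\Gamma(e)\in\{0,\pm1\}$ be the signed indicator that $\Gamma$ crosses $e$, and let $\varphi=\mathbb E\chi_\Gamma$.

**Lemma A.4.** *Suppose that $\gamma\ge\gamma_0$ and $D\ge C$.*

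(a) *Some $\Gamma$ satisfies $\mathbb E\tau^I\le2$ with $\tau=cD$.*

(b) *Some $\Gamma$ satisfies $\mathbb E\tau^I\le2$ with $\tau=cD^{2/3}$, and also*
$$\sum_e\frac{\varphi(e)^2}{h_e}\le r_{ij}+CD^{-2},\qquad\text{where } r_{ij}=(e_i-e_j)^TL_\theta^\dagger(e_i-e_j).$$

### A.2 Proof of Theorem 2.1(a)

Let $(A,A^c)$ be a minimum cut, with $i\in A$ and $j\notin A$. For $0\le t\le B$, the vector $\theta=t(\mathbf 1_A-\frac{|A|}d\mathbf 1)$ lies in $\Theta_B$. Set $z=\tanh(t/2)$, which ranges over $[0,b]$ with $b=\tanh(B/2)$.

Each cut edge is won by its endpoint in $A$ with probability $(1+z)/2$, and all other edges are fair. If the bias $\beta$ is finite, then $\mathbb E[\widehat\theta_i-\widehat\theta_j]$ is a polynomial in $z$ of degree at most $\kappa$. It is within $2\beta$ of $t=2\operatorname{artanh}z$ on $[0,b]$.

Let $n\in\{\kappa+1,\kappa+2\}$ be odd, and take the $n$-th forward difference at $0$ with step $b/n$. This annihilates the polynomial. The $n$-th derivative of $2\operatorname{artanh}z$ is at least $2(n-1)!$ on $[0,b]$, because its Taylor coefficients are nonnegative. Therefore
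$$2^n\cdot2\beta\ \ge\ 2(n-1)!\,(b/n)^n\ \ge\ \frac2n(b/e)^n.$$
Since $n\le3\kappa$, this gives $\beta\ge e^{-C\kappa}$. ∎

### A.3 Proof of Theorem 2.1(b)

**Step 1: Estimate the powers of $x$.** For an integer $r\ge0$, shifting the index of summation gives
$$\mathbb E\big[a_{S_i-r}/a_{S_i}\big]=x^r\,\mathbb P(S_i+r\le\deg F).\tag{3}$$
The event on the right holds whenever the data contain $r$ edge-disjoint directed paths from $j$ to $i$. Indeed, reversing these paths preserves $U$ and raises $S_i$ by $r$.

**Step 2: Find many disjoint paths.** For each integer $\alpha\ge1$, at most $d^{2\alpha}$ cuts have size at most $\alpha\kappa$ [20]. Consider a cut that separates $j$ from $i$ and has size in $[\alpha\kappa,(\alpha+1)\kappa)$. The probability that fewer than $p_0\kappa/2$ of its edges leave the side of $j$ is at most $e^{-p_0\alpha\kappa/8}$. By Menger's theorem, for $r\le p_0\kappa/2$ and $\kappa\ge C\log d$, the event in (3) fails with probability at most
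$$\sum_{\alpha\ge1}d^{2(\alpha+1)}e^{-p_0\alpha\kappa/8}\le Ce^{-p_0\kappa/16}.$$

**Step 3: Approximate the logarithm.** Let $n=\lfloor p_0\kappa/16\rfloor$, and write
$$2B-\sum_{r=1}^n\frac{(1-e^{-2B}x)^r}r=\sum_{r=0}^nq_rx^r.$$
For $x\in[e^{-2B},e^{2B}]$, this polynomial is within $Ce^{-cn}$ of $\log x$, and $\sum_r|q_r|x^r\le C2^n$. Hence $\sum_rq_ra_{S_i-r}/a_{S_i}$ estimates $t$ with bias at most $Ce^{-cn}+C2^ne^{-p_0\kappa/16}\le Ce^{-c\kappa}$. ∎

### A.4 Proof of Theorem 2.1(c)

By Lemma A.2(a), it suffices to prove
$$\mathbb P(V<cD)\le Ce^{-cD}.\tag{4}$$
We may assume that $D$ exceeds a large constant.

**Step 1: Color the edges.** Take $\Gamma$ and $\tau$ from Lemma A.4(a). Color the edges independently and uniformly with $n=\lfloor p_0\tau/80\rfloor$ colors. Let $U_s$ and $V_s$ be the analogues of $U$ and $V$ for the subgraph of color $s$. In that subgraph, use the weights
$$\alpha_\eta=\mathbb P(\Gamma=\eta)\,n^{|\eta|}\,\mathbf 1\{\text{all edges of }\eta\text{ have color }s\}.$$
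Averaging over the coloring and the data gives $\mathbb E\Phi_\pm=1$ and
$$\mathbb E\Phi_\pm^2\le\mathbb E(n/p_0)^I\le1+\frac n{p_0\tau}\mathbb E\tau^I\le1+\frac1{40}.$$
Consequently $\mathbb P(\bar\Phi<1/2)\le1/10$ and $\mathbb E(\Phi_+-\Phi_-)^2\le1/10$.

Apply Lemma A.3 for each fixed coloring. If $\bar\Phi\ge1/2$ and $V_s<1$, then the conditional second moment of $\Phi_+-\Phi_-$ is at least $1/4$. By Markov's inequality this has probability at most $4/10$. Thus $\mathbb P(V_s\ge1)\ge1/2$.

**Step 2: Combine the colors.** Fix a coloring for which $\sum_s\mathbb P(V_s\ge1)\ge n/2$. For this coloring the $V_s$ are independent, so $\sum_sV_s\ge n/4$ except with probability $e^{-n/16}$. With $\mathcal G=\sigma(U_1,\dots,U_n)$, we have $\operatorname{Var}(S_i\mid\mathcal G)=\sum_sV_s$. Now (2) gives (4). ∎

### A.5 Proof of Theorem 2.1(d)

By Lemma A.2(a), it suffices to prove
$$\mathbb P(V<c/R_{ij})\le Ce^{-c/(R\log d)}.\tag{5}$$
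The constants in (5) will not depend on $c_0$, provided that $c_0$ is small enough. The construction below is used only in the analysis, so it may depend on $\theta$.

**Step 1: Eliminate items while keeping the edges fair.** Let $a=2p_0<1$. Generate the data by declaring each edge *free* independently with probability $a$. A free edge is oriented by a fair coin. On any other edge $uv$, item $u$ wins with probability $(p_{uv}-p_0)/(1-a)$. Reveal the graph $G'$ of free edges and the outcomes on all other edges.

We maintain the following invariant. Given the revealed information, the edges of $G'$ are oriented by independent fair coins, and $S$ equals a known vector plus the score vector of $G'$.

To eliminate an item $m\notin\{i,j\}$, suppose that it wins $A$ of its $n$ edges in $G'$. Choose a uniformly random matching of size $M=\min(A,n-A)$ between its won and lost edges. Reveal the unordered matched pairs and the directions of its unmatched edges.

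Reversing both edges of a pair preserves $A$, and hence preserves the number of available matchings. The pairs therefore have independent fair directions. A pair $um,mv$ gives one win to $m$ and one win to either $u$ or $v$. Replace it by an edge $uv$, or drop it if $u=v$. Then delete $m$ and its unmatched edges. This preserves the invariant.

If $N$ edges remain when only $i$ and $j$ survive, then $U$ is known and $S_i$ has conditional variance $N/4$.

By exchangeability, the sequence of graphs has the same law if each elimination is generated as follows. First toss $n$ fair coins to determine $M$. Then draw $M$ disjoint pairs of edges at $m$, uniformly and one at a time. We use this description from now on.

**Step 2: Track the Laplacian.** On $\mathbf 1^\perp$, define
$$\ell_{uv}=L^{\dagger/2}(e_u-e_v)(e_u-e_v)^TL^{\dagger/2}.$$
Then $0\preceq\ell_{uv}\preceq R\,\mathrm{Id}$ for all $u,v$, and $\sum_{uv\in E}\ell_{uv}=\mathrm{Id}$. Let $m$ have neighbors $u_1,\dots,u_n$ in $G'$, listed with multiplicity, and let $\bar e=\frac1n\sum_\alpha e_{u_\alpha}$. Then $\sum_\alpha\ell_{mu_\alpha}=K_m+J_m$, where
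$$K_m=\frac1n\sum_{\alpha<\alpha'}\ell_{u_\alpha u_{\alpha'}},\qquad J_m=nL^{\dagger/2}(e_m-\bar e)(e_m-\bar e)^TL^{\dagger/2}.$$
For an eliminated item, $K_m$ and $J_m$ keep the values they had at its elimination. Between eliminations, set
$$\Lambda=\sum_{uv\in G'}\ell_{uv}+\sum_{m\text{ eliminated}}J_m,$$
and call the stage *good* if $\|\Lambda-a\,\mathrm{Id}\|\le a/2$.

Let $u\ne v$ be survivors at a good stage. Let $y$ be the indicator of $u$ on the survivors. Extend $y$ to the eliminated items, in reverse order of elimination, by averaging over their neighbors. Every $J_m$ then annihilates $L^{1/2}y$. Since $1=(y_u-y_v)^2\le R_{uv}\,y^TLy$, we obtain
$$\deg_{G'}(u)\ge\frac a2\,y^TLy\ge\frac a{2R_{uv}}.\tag{6}$$

**Step 3: Choose the order.** At a good stage, each candidate satisfies $K_m\preceq2\,\mathrm{Id}$, so $e^{K_m}\preceq\mathrm{Id}+4K_m$. The sum of $K_m$ over all candidates is at most $4\,\mathrm{Id}$, because each edge has two endpoints.

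Suppose that there are $s$ candidates. By the Golden-Thompson inequality, eliminating one of them multiplies $\operatorname{tr}\exp(\sum_{\text{eliminated}}K_m)$ by at most $1+16/s$. We always choose such a candidate. As long as every elimination starts from a good stage,
$$\Big\|\sum_{m\text{ chosen so far}}K_m\Big\|\le\log d+16H_d\le C\log d.\tag{7}$$

**Step 4: Define two martingales.** During the elimination of $m$, let $Q_r$ be the average of $\ell_{u_\alpha u_{\alpha'}}$ over all pairs of edges that remain after $r$ draws. Thus $Q_0=2K_m/(n-1)$. Since $2M=n-|2A-n|$ and $\mathbb E|2A-n|\le\sqrt n$, inequality (6) gives
$$(\mathbb EM)\,Q_0=(1-\epsilon_m)K_m,\qquad|\epsilon_m|\le C\sqrt R.$$
Define $Z$ and $Z'$, both starting at zero, through the following increments.

- For each original edge $uv$, add $(\mathbf 1\{uv\text{ free}\}-a)\ell_{uv}$ to $Z$.
- At each coin toss, add to $Z'$ the change in the conditional expectation of $M$, multiplied by $Q_0$.
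- When draw $r+1$ produces $uv$, add $\ell_{uv}-Q_r$ to $Z$. If $r+1<M$, also add $(M-r-1)(Q_{r+1}-Q_r)$ to $Z'$.

Consider the last increment, and let $n'=n-2r\ge4$. Let $\bar Q$ be the average of $\ell$ over the $2n'-3$ remaining pairs that intersect the drawn pair. Then $\bar Q$ has conditional mean $Q_r$, and
$$Q_{r+1}-Q_r=-\frac{2n'-3}{\binom{n'-2}2}(\bar Q-Q_r).$$
Since $M-r-1\le(n'-2)/2$, this increment is $\bar Q-Q_r$ times a predictable scalar of magnitude at most $5$.

Hence $Z$ and $Z'$ are martingales whose increments have norm at most $5R$. We bound their predictable quadratic variations using $Q^2\preceq RQ$ for $0\preceq Q\preceq R\,\mathrm{Id}$. The original edges contribute at most $R\,\mathrm{Id}$. Each coin changes the conditional expectation of $M$ by at most $1$, so the coins at $m$ contribute at most $nRQ_0\preceq4RK_m$. Draw $r+1$ contributes at most $25RQ_r$.

After the coins and $r<M$ draws at $m$, telescoping gives
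$$\sum_{s<r}Q_s+(M-r)Q_r=(1-\epsilon_m)K_m+\Delta Z',\tag{8}$$
where $\Delta Z'$ is the change in $Z'$ since this elimination began. At the end of the elimination, the right side equals $\sum_{s<M}Q_s$, also when $M=0$. It follows that, between eliminations,
$$\Lambda=a\,\mathrm{Id}+Z+Z'-\sum_{m\text{ eliminated}}\epsilon_mK_m.\tag{9}$$

**Step 5: Apply concentration.** Stop as soon as $\|Z\|$ or $\|Z'\|$ exceeds $a/8$. Before that time every stage is good, by induction. Indeed, by (7) the last sum in (9) has norm at most $C\sqrt R\log d$, which is at most $a/4$ when $c_0$ is small.

By (7) and (8), the sum of $Q_r$ over all draws, including the draw at which we stop, has norm at most $C\log d$. Both stopped martingales therefore have predictable quadratic variation of norm at most $\sigma^2=CR\log d$.

The matrix Freedman inequality [21] applies to a symmetric matrix martingale of dimension at most $d$ that starts at zero, has increments of norm at most $b$, and has predictable quadratic variation of norm at most $\sigma^2$. It states that the norm ever reaches $u$ with probability at most $2d\exp(-u^2/(2\sigma^2+2bu/3))$.

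We thus stop with probability at most $4de^{-c/(R\log d)}$. For small $c_0$, the factor $d$ is absorbed by halving $c$. If we never stop, then (6) gives $N\ge a/(2R_{ij})$. Now (2) yields (5). ∎

### A.6 Proofs of lemmas

#### A.6.1 Proof of Lemma A.1

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Differentiating a stable polynomial, or setting one variable to a real value, gives a stable polynomial or zero [22, Lemma 2.4].

The polynomial $\prod_{uv\in E}(z_u+z_v)$ is stable. We obtain $F$ from it by extracting the coefficient of $\prod_{m\ne i,j}z_m^{S_m}$ and setting $z_j=1$. Since $F$ is nonzero and has nonnegative coefficients, its roots are real and nonpositive.

Now fix $U$. For arbitrary $x,y>0$, draw $X$ and $X'$ independently with probabilities $x^{S_i(X)}/F(x)$ and $y^{S_i(X')}/F(y)$. The estimator corresponds to $y=1$. Comparing the out-degree and in-degree of $i$ among the kept edges shows that
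$$M:=S_i(X)-W=S_i(X')-W'.$$

Reverse one trail between $i$ and $j$ in both $X$ and $X'$. This preserves $U$, $M$, the kept edges, the matched pairs and the probability of choosing those pairs. The configurations thus fall into classes of size $2^{W+W'}$, and
$$\mathbb P(W=w,W'=w',M=m\mid U)=c_{w+w',m}\binom{w+w'}w\frac{x^{w+m}y^{w'+m}}{F(x)F(y)},$$
where the coefficients $c_{N,m}$ do not depend on $x$ or $y$. Summing gives
$$F(x)F(y)=\sum_{N,m}c_{N,m}(x+y)^N(xy)^m.$$
This identity determines the coefficients, because $x+y$ and $xy$ are algebraically independent.

In the coin model with $p_l'=y/(y+b_l)$, the four values of $(Y_l,Y_l')$ have weights $xy$, $b_lx$, $b_ly$ and $b_l^2$. With $M=s_0+\sum_lY_lY_l'$, the law of $(W,W',M)$ therefore has the same form. The coefficients must agree, so the two laws coincide. Finally, $S_i=M+W$ in both models. ∎

#### A.6.2 Proof of Lemma A.2

Work in the coin model, given $U$. Let $v_l=p_l(1-p_l)$, so that $V=\sum_lv_l$. The probabilities $p_l(1-p_l')$ and $(1-p_l)p_l'$ have ratio $x$, and both are of order $v_l$. Hence $\mu=\mathbb EW$ and $\mu'=\mathbb EW'$ are of order $V$, and $\mu/\mu'=x$.

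**(a)** Given $N=W+W'$, we have $W\sim\mathrm{Binom}(N,x/(1+x))$. By (1), the bias is at most $C\,\mathbb E(1-p_0)^N\le Ce^{-p_0(\mu+\mu')}\le Ce^{-cV}$.

**(b)** If $V<1$, use $|H_W-H_{W'}|\le N$ and $\mathbb EN^2\le C$. Now let $V\ge1$, and let $c_E$ be Euler's constant. On the event $W\ge\mu/2$,
$$\Big|H_W-c_E-\log\mu-\frac{W-\mu}\mu\Big|\le\frac C\mu+\frac{C(W-\mu)^2}{\mu^2}.$$
On the complement, which has probability at most $e^{-\mu/8}$, the left side is at most $C\log(2+V)$. Since $\mathbb E(W-\mu)^4\le CV^2$, the left side is $O(1/V)$ in $L^2$. The same holds for $W'$.

Let $\xi_l=Y_l-p_l$. Conditioning first on $(Y_l)$ and then on $S_i$, we obtain
$$T-t=\mathbb E\Big[\sum_l\alpha_l\xi_l\,\Big|\,S_i\Big]+O_{L^2}(1/V),\qquad\alpha_l=\frac{1-p_l'}\mu+\frac{p_l'}{\mu'}.$$
Differentiating $\log\mu-\log\mu'=t$ with respect to $t$ gives $\sum_l\alpha_lv_l=1$. Thus $\zeta_l=\alpha_l-1/V$ satisfies $\sum_l\zeta_lv_l=0$ and $|\zeta_l|\le C/V$.

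For $l\ne m$, the conditional expectation of $Y_l(1-Y_m)/(p_l(1-p_m))$ given $S_i$ is symmetric in $l$ and $m$. Expanding the difference of the two versions gives
$$\mathbb E\big[v_m\xi_l-v_l\xi_m+(p_l-p_m)\xi_l\xi_m\,\big|\,S_i\big]=0,$$
which also holds for $l=m$. Multiply by $\zeta_l/V$ and sum over $l$ and $m$:
$$\mathbb E\Big[\sum_l\zeta_l\xi_l\,\Big|\,S_i\Big]=-\frac1V\,\mathbb E\Big[\sum_{l<m}(\zeta_l-\zeta_m)(p_l-p_m)\xi_l\xi_m\,\Big|\,S_i\Big].$$
The products $\xi_l\xi_m$ are orthogonal and $\sum_{l<m}v_lv_m\le V^2$, so the right side is $O(1/V)$ in $L^2$. Therefore $T-t=V^{-1}\sum_l\xi_l+O_{L^2}(1/V)$. The first term has $L^2$ norm $V^{-1/2}$, which proves (b).

**(c)** On the event $W\ge\mu/2$, we have $|H_W-c_E-\log\mu|\le C(1+|W-\mu|)/\mu$. Bernstein's inequality gives $\|W-\mu\|_{L^q}\le C\sqrt{qV}$. The event $W<\mu/2$ contributes at most $C\log(2+V)e^{-c\sqrt V}$ in $L^q$. Treat $W'$ in the same way, and apply Jensen's inequality. ∎

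#### A.6.3 Proof of Lemma A.3

Changing a path from backward to forward adds $e_i-e_j$ to $S$, and the other edges are independent of the path. For every function $g$, we therefore have
$$\mathbb E[\Phi_+g(S)]=\mathbb E[\Phi_-g(S+e_i-e_j)].$$
Take $g(S)=(S_i-\mathbb E[S_i\mid U])\,\mathbf 1\{U=u\}$ for each possible value $u$. The shift does not change $U$, so
$$\mathbb E\big[(\Phi_+-\Phi_-)(S_i-\mathbb E[S_i\mid U])\,\big|\,U\big]=\bar\Phi.$$
The claim follows from the Cauchy-Schwarz inequality. ∎

#### A.6.4 Proof of Lemma A.4

**Step 1: Construct the path.** Let $w_u=\sum_{e\ni u}h_e$, $w=\sum_uw_u$, $\pi_u=w_u/w$ and $n=1/\min_u\pi_u$. Then $n\ge2$ and $w\asymp|E|\asymp nD$. Let $P$ be the kernel of the walk that stays at $u$ with probability $1/2$ and crosses each edge $e\ni u$ with probability $h_e/(2w_u)$.

Inner products and norms are taken in $L^2(\pi)$. Since $h_e\asymp1$ and $\gamma\ge\gamma_0$, comparison of Dirichlet forms shows that $P$ has norm at most some constant $\rho\in[1/2,1)$ on mean-zero functions. Let $g_s=P^s(\mathbf 1_i/\pi_i)$ and $g_s'=P^s(\mathbf 1_j/\pi_j)$. Then
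$$\|g_s-1\|\le\sqrt n\,\rho^s,\qquad\max_u|g_s(u)-1|\le n\rho^s,$$
and the same bounds hold for $g_s'$.

Take an even $\ell$ with $n\rho^{\ell/4}\le1/2$, so that $g_\ell(j)\ge1/2$. Let $\omega$ be the $\ell$-step walk from $i$, conditioned to end at $j$. Let $\Gamma$ be its chronological loop erasure.

**Step 2: Decompose the overlap.** Let $\omega'$ and $\Gamma'$ be independent copies. Give step $s$ the *depth* $\min(s,\ell+1-s)$, and give each edge of a loop erasure the depth of the step that produced it.

If $I\ge1$, let $r\le\ell/2$ be the largest depth that either walk assigns to a common edge. At the cost of a factor $2$, assume that $\omega$ assigns it. Fix $r$ and $\omega'$, and let $A$ be the set of edges of $\Gamma'$ with depth at most $r$. Then $|A|\le2r$, and each item meets at most two edges of $A$. On the event under consideration, $\omega$ crosses $A$ at least $I$ times, including at step $r$ or step $\ell+1-r$.

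For $\tau\ge1$, let $M$ be $\tau$ times the part of $P$ that crosses edges of $A$. Let $f_s=(P+M)^sg_0$ and $f_s'=(P+M)^sg_0'$. Given $\omega'$, the contribution of this event to $\mathbb E\tau^I$ is at most
$$2\langle f_{r-1},Mf'_{\ell-r}\rangle+2\langle f_{\ell-r},Mf'_{r-1}\rangle.\tag{10}$$

**Step 3: Bound the overlap.** Let $\epsilon=C\tau/D$, and define a seminorm by $|f|_*^2=\langle M1,f^2\rangle$. The properties of $A$ give $M1\le\epsilon$ and $|1|_*^2\le\epsilon r/n$. Since $M$ is self-adjoint with nonnegative entries, the Cauchy-Schwarz inequality gives
$$|\langle f,Mf'\rangle|\le|f|_*|f'|_*,\qquad|f|_*\le\sqrt\epsilon\,\|f\|,\qquad\|Mf\|\le\sqrt\epsilon\,|f|_*.$$
Splitting $Mf$ into its mean and its mean-zero part yields $|P^sMf|_*\le\epsilon(r/n+\rho^s)|f|_*$.

Let $b_s=\sqrt\epsilon\,(r/\sqrt n+\sqrt n\,\rho^{s/2})$. Then $|g_s|_*\le b_s$. For $s\le\ell$, summing geometric series gives
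$$\sum_{s'<s}\epsilon\big(r/n+\rho^{s-1-s'}\big)b_{s'}\le C\epsilon(1+\ell^2/n)\,b_s.$$
We also have $f_s=g_s+\sum_{s'<s}P^{s-1-s'}Mf_{s'}$. If $\epsilon(1+\ell^3/n)$ is below a small constant, induction therefore gives $|f_s|_*\le2b_s$, and likewise $|f_s'|_*\le2b_s$.

By the choice of $\ell$, we have $b_{\ell-r}\le2\sqrt\epsilon\,r/\sqrt n$. Hence (10) is at most $C\epsilon(r^2/n+r\rho^{r/2})$. Summing over $r$ shows that
$$\mathbb E\tau^I\le1+C\epsilon(1+\ell^3/n)\le2\qquad\text{whenever }\tau(1+\ell^3/n)\le cD.$$

For part (a), take $\ell\asymp\log n$, so that $\ell^3/n\le C$. For part (b), take $\ell\asymp\log(nD)$ with a large implied constant. Then $1+\ell^3/n\le CD^{1/3}$, which permits $\tau=cD^{2/3}$.

**Step 4: Compute the mean flow for part (b).** A walk decomposes uniquely into its loop erasure and, at each vertex of that path, a closed walk avoiding the earlier vertices of the path. Reversing these closed walks preserves $\Gamma$ and the probability of $\omega$. Hence $\Gamma$ and $\omega$ have the same expected signed crossings. For $e$ directed from $u$ to $v$, this gives
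$$\varphi(e)=\frac{h_e}{2w\,g_\ell(j)}\sum_{s=0}^{\ell-1}\big[g_s(u)g'_{\ell-1-s}(v)-g_s(v)g'_{\ell-1-s}(u)\big].$$

Let $y=\frac1{2w}\sum_{s\ge0}(g_s-g_s')$. Since $\mathrm{Id}-P=\frac12\operatorname{diag}(w_u)^{-1}L_\theta$, we have $L_\theta y=e_i-e_j$. Thus $h_e(y_u-y_v)$ is the unit electrical current from $i$ to $j$. It has energy $r_{ij}$ and magnitude at most $1$ on each edge.

Expanding each factor in the formula for $\varphi$ around $1$ gives
$$\varphi(e)=h_e(y_u-y_v)+O(\ell n^2\rho^\ell).$$
For our choice of $\ell$, the error is $O((nD)^{-3})$. Summing $\varphi(e)^2/h_e$ over the $O(nD)$ edges proves part (b). ∎

## B Proof of Theorem 2.2

Let $\Delta_{ij}=T_{ij}-(\theta_i-\theta_j)$ and $\delta=\widehat\theta^{\rm tr}-\theta$. By antisymmetry, $\sum_i\delta_i=0$ and
$$\sum_{i<j}\Delta_{ij}(\delta_i-\delta_j)=d\|\delta\|_2^2=\sum_{i<j}(\delta_i-\delta_j)^2.$$
The Cauchy-Schwarz inequality gives
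$$\|\delta\|_2^2\le\frac1d\sum_{i<j}\Delta_{ij}^2.\tag{11}$$
We also use $\frac1d\sum_{i<j}r_{ij}=\operatorname{tr}L_\theta^\dagger$ and $\frac1d\sum_{i<j}R_{ij}=\operatorname{tr}L^\dagger\le\operatorname{tr}L_\theta^\dagger$.

### B.1 Proof of Theorem 2.2(a)

By (11), it suffices to show that $\mathbb E\Delta_{ij}^2\le r_{ij}+CD^{-4/3}$. By Lemma A.2(b), we may assume that $D$ exceeds a large constant. Take $\Gamma$ and $\tau=cD^{2/3}$ from Lemma A.4(b), and set $\alpha_\eta=\mathbb P(\Gamma=\eta)$. Then
$$\mathbb E(\bar\Phi-1)^2\le\mathbb Ep_0^{-I}-1\le C/\tau.$$

Expand $\mathbb E(\Phi_+-\Phi_-)^2$ over pairs of paths $\eta,\eta'$. An edge-disjoint pair contributes $0$. A pair with exactly one common edge $e=uv$ contributes
$$\chi_\eta(e)\chi_{\eta'}(e)\Big(\frac1{p_{uv}}+\frac1{p_{vu}}\Big)=\frac{\chi_\eta(e)\chi_{\eta'}(e)}{h_e}.$$
For a pair with $I\ge2$ common edges, the contribution differs from $\sum_e\chi_\eta(e)\chi_{\eta'}(e)/h_e$ by at most $C^I$. Since $\mathbb E[C^I;\,I\ge2]\le2(C/\tau)^2$, we obtain
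$$\mathbb E(\Phi_+-\Phi_-)^2\le\sum_e\frac{\varphi(e)^2}{h_e}+\frac C{\tau^2}\le r_{ij}+CD^{-4/3}.$$

Lemma A.3 and the inequality $1\le\bar\Phi^2+2|\bar\Phi-1|$ now give
$$\mathbb E[V^{-1};\,V\ge cD]\le\mathbb E(\Phi_+-\Phi_-)^2+\frac C{D\sqrt\tau}\le r_{ij}+CD^{-4/3}.$$
By Lemma A.2(b) and (4), $\mathbb E\Delta_{ij}^2$ exceeds this bound by at most $CD^{-3/2}+Ce^{-cD}$. ∎

### B.2 Proof of Theorem 2.2(b)

Lemma A.2(b) and (5) give $\mathbb E\Delta_{ij}^2\le CR_{ij}+Ce^{-c/(R\log d)}$. For small $c_0$,
$$e^{-c/(R\log d)}\le d^{-4}e^{-c/(2R\log d)}\le Cd^{-4}R\log d.\tag{12}$$
Since $R\le2\operatorname{tr}L^\dagger$, the bound on the mean squared error follows from (11).

For the second claim, let $q=4\log d$. On the event $V\ge c/R_{ij}$, we have $q\le\sqrt V$ when $c_0$ is small. By Lemma A.2(c) and Markov's inequality, $|\Delta_{ij}|$ then exceeds $C\sqrt{R_{ij}\log d}$ with conditional probability at most $e^{-q}=d^{-4}$. By (5) and (12), the event $V<c/R_{ij}$ has probability at most $Cd^{-4}$. A union bound over all pairs completes the proof. ∎
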